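# Localization of the gradient in gradient algorithms with random arcsine step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** A gradient algorithm for a quadratic function in $\mathbb R^d$ or a Hilbert space attains the asymptotic worst-case rate of conjugate gradients when its inverse step-sizes are independent and have the arcsine density on an interval $[m,M]$ containing the spectrum. This is exactly the case where the known attraction of the gradient to the extreme eigenvectors breaks down. We determine what replaces it. For every operator and starting point, and at any fixed confidence level, almost all the spectral mass of the $n$-th gradient lies in one random interval of relative length $O(n^{-1}\log^5 n)$. The position of this interval converges in law to the maximizer of a Brownian motion over the reparametrized spectrum. When the initial spectral measure has full support, the limiting distribution function is the arcsine distribution function composed with itself. Under a polynomial lower bound on the initial measure, we also show that the expected logarithm of the gradient norm exceeds its first-order value by $\sqrt{2\pi n}+O(\log^2n)$, whatever the condition number, and we compute the probability of attraction to $m$ and $M$ when the interval is shortened by an amount of order $1/n$.

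**Keywords** Arcsine law · Brownian motion · Gradient algorithm · Localization · Quadratic operator · Strong approximation

## 1 Introduction

Let $A$ be a self-adjoint operator on $\mathbb R^d$ or a Hilbert space, with spectrum contained in $[m,M]$, $0<m<M<\infty$, and put $\rho=M/m$. We study the minimization of $f(x)=\frac12(Ax,x)-(x,y)$ by the iterations

$$x_{k+1}=x_k-g_k/\beta_k,\qquad g_k=Ax_k-y,\qquad k=0,1,\dots \tag{1}$$

The inverse step-sizes $\beta_k$ are called the control variables. We assume that $g_0\ne0$ and that arithmetic is exact.

The direction of the gradient is described by the spectral measure $\nu_n$ of the unit vector $z_n=g_n/\|g_n\|$. In the matrix case, $\nu_n(\{\lambda\})$ is the squared length of the projection of $z_n$ on the eigenspace of $\lambda$. Since $g_n=P_n(A)g_0$ with $P_n(\lambda)=\prod_{k<n}(1-\lambda/\beta_k)$, we have

$$\nu_n(d\lambda)=\frac{P_n^2(\lambda)\,\nu_0(d\lambda)}{\int P_n^2\,d\nu_0},\qquad \frac{\|g_n\|^2}{\|g_0\|^2}=\int P_n^2\,d\nu_0 . \tag{2}$$

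The mean of $\nu_n$ is the Rayleigh quotient $\mu_1^{(n)}=(Az_n,z_n)$. The rate over $n$ iterations is $R_n=(\|g_n\|/\|g_0\|)^{2/n}$. The benchmark for it is the asymptotic worst-case rate of conjugate gradients,

$$R_\infty=\left(\frac{\sqrt\rho-1}{\sqrt\rho+1}\right)^2 .$$

For steepest descent, $\nu_n$ is attracted to the two ends of the spectrum; see Akaike [1], and [5, 11] for extensions. Pronzato and Zhigljavsky [12] built fast algorithms on the same phenomenon. They take $m$ and $M$ to be the ends of the spectrum and give the $\beta_k$ the arcsine distribution on $[m+\varepsilon,M-\varepsilon]$, either through a dynamical system or by independent sampling. For $\varepsilon>0$ the measure $\nu_n$ is attracted to $\{m,M\}$. From this they obtain, for control variables in symmetric pairs, a rate that tends to $R_\infty$ as $\varepsilon\to0$.

The value $\varepsilon=0$ is excluded from their analysis, because all points of $[m,M]$ are then damped at the same exponential rate. Yet it is the value that gives $R_\infty$. For this rate see [14] and, for independent control variables, Kalousek [8] and Altschuler and Parrilo [2]; the last paper also covers separable convex functions. These rate results concern the length of the gradient, to first order. We ask where the gradient points when $\varepsilon=0$.

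To state the answer, put $\mathcal A(t)=(2/\pi)\arcsin\sqrt t$ and parametrize $[m,M]$ by

$$\lambda(u)=\frac{M+m}2-\frac{M-m}2\cos\pi u,\qquad u(\lambda)=\mathcal A\Big(\frac{\lambda-m}{M-m}\Big),\qquad 0\le u\le1 . \tag{3}$$

Then $u(\cdot)$ is the arcsine distribution function on $[m,M]$. We write $\bar\nu_n$ for the image of $\nu_n$ under $u(\cdot)$.

As no part of the spectrum is favoured, one might expect $\nu_n$ to stay spread out. This happens when $\beta_0,\dots,\beta_{n-1}$ are the Chebyshev points of $[m,M]$: then $\bar\nu_n\propto\cos^2(n\pi u)\,\bar\nu_0$, which converges weakly to $\bar\nu_0$ if $\nu_0$ has a density. For independent control variables the opposite is true. The measure $\bar\nu_n$ collapses on a single random interval of length $O(n^{-1}\log^5n)$, uniformly in $A$, $x_0$ and the dimension. Up to the logarithms, no choice of control variables can guarantee a shorter interval. Almost surely, the point of collapse keeps moving and returns near every point of the support of $\nu_0$.

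The reason is that $\log|P_n(\lambda(u))|$ behaves like $\pi\sqrt n$ times a Brownian motion in $u$, plus a term that does not depend on $u$. The closest earlier result we know is that of Tucci and Whiting [13]. For polynomials with independent uniform roots on the unit circle, they expressed the limit law of the maximum modulus through a Gaussian process built from the Brownian bridge. Here we need a quantitative approximation that remains valid after integration against an arbitrary, possibly singular, measure. Concentration near the extremum of a Brownian potential is familiar from random walks in random environments [6]. A different random filter, which isolates eigenvectors of a matrix with separated eigenvalues, appears in [3]. Our proofs use independence, and they do not cover the logistic-map and golden-ratio sequences of [12].

Section 2 contains the Brownian approximation. In Sect. 3 we prove localization and find the limit law of $\nu_n$. Section 4 gives the second-order term of the rate and its effect on badly conditioned problems. In Sect. 5 we let $\varepsilon$ be of order $1/n$ and describe how the attraction found in [12] sets in. Throughout, $C$ denotes absolute constants whose value may change from line to line, and $\mathcal N$ is a standard normal variable.

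## 2 Approximation of $\nu_n$ by a measure with Brownian log-density

In this section the $\beta_k$ are independent with the arcsine density on an arbitrary interval $[m',M']$, $0<m'<M'$. Thus

$$\beta_k=c-b\cos\pi U_k,\qquad c=\frac{M'+m'}2,\qquad b=\frac{M'-m'}2,$$

with the $U_k$ independent and uniform on $[0,1]$. Almost surely no $\beta_k$ is an atom of $\nu_0$, so $g_n\neq0$.

For real $\lambda$, let $\zeta(\lambda)$ be the solution of $\lambda=c-b(\zeta+1/\zeta)/2$ with $|\zeta|\le1$ and $\operatorname{Im}\zeta\ge0$. It lies on the unit circle when $\lambda\in[m',M']$ and is real otherwise. Put

$$q=\zeta(0)=\frac{\sqrt{M'}-\sqrt{m'}}{\sqrt{M'}+\sqrt{m'}} .$$

Let $W$ be a standard Brownian motion on $[0,1]$. Denote by $\widehat W$ the continuous function on the closed unit disc that is harmonic inside and satisfies $\widehat W(e^{\pm i\pi u})=W(u)$. Define

$$L_n(\lambda)=n\log\frac q{|\zeta(\lambda)|}+\pi\sqrt n\,\big[\widehat W(\zeta(\lambda))-\widehat W(q)\big],\qquad Z_n=\int e^{2L_n}d\nu_0,\qquad \tilde\nu_n=\frac{e^{2L_n}}{Z_n}\,\nu_0 . \tag{4}$$

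**Theorem 1** *For each $n\ge3$, the variables $\beta_0,\dots,\beta_{n-1}$ and $W$ can be constructed on one probability space so that, for every $\nu_0$, the following hold with probability at least $1-C/n$:*

$$\Big|\log\frac{\|g_n\|^2}{\|g_0\|^2}-\log Z_n\Big|\le C\log^2n, \tag{5}$$

$$\nu_n(E)\le e^{C\log^2n}\,\tilde\nu_n(E)\quad\text{for all Borel sets }E, \tag{6}$$

$$|W(u)-W(v)|\le C\sqrt{(\log n)/n}\quad\text{whenever }|u-v|\le1/n. \tag{7}$$

*Proof* For $|\zeta|\le1$ put

$$h_\zeta(t)=\log|1-\zeta e^{i\pi t}|+\log|1-\zeta e^{-i\pi t}|,\qquad V_n(\zeta)=\sum_{k<n}h_\zeta(U_k).$$

With $\zeta=\zeta(\lambda)$ we have $|\lambda-\beta_k|=b\,e^{h_\zeta(U_k)}/(2|\zeta|)$. Using this at $\lambda$ and at $0$ gives

$$\log|P_n(\lambda)|=n\log(q/|\zeta|)+V_n(\zeta)-V_n(q). \tag{8}$$

We shall compare $V_n$ with $G=\pi\sqrt n\,[\widehat W-\widehat W(0)]$. Put $\sigma=1-1/n$.

*Step 1: the disc $|\zeta|\le\sigma$.* Let $F_n$ be the empirical distribution function of $U_0,\dots,U_{n-1}$. By the theorem of Komlós, Major and Tusnády [9], these variables and a Brownian bridge $W^\circ$ can be constructed so that, for absolute constants $c_1,c_2,c_3>0$ and all $x>0$,

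$$\mathrm P\Big\{\sup_t\big|n(F_n(t)-t)-\sqrt n\,W^\circ(t)\big|>c_1\log n+x\Big\}\le c_2e^{-c_3x}.$$

The supremum is therefore at most $C\log n$ with probability at least $1-C/n$.

Expand $W^\circ(t)=\sum_{j\ge1}\xi_j\sqrt2\sin(j\pi t)/(j\pi)$, with the $\xi_j$ independent standard normal, and define

$$W(u)=\sum_{j\ge1}\xi_j\int_0^u\sqrt2\sin(j\pi t)\,dt=\frac{\sqrt2}\pi\sum_{j\ge1}\xi_j\frac{1-\cos j\pi u}j .$$

The functions $\sqrt2\sin j\pi t$ form an orthonormal basis of $L^2[0,1]$. Hence this series converges uniformly almost surely and $W$ is a standard Brownian motion [7]. For $|\zeta|<1$ we then have

$$G(\zeta)=-\sqrt{2n}\sum_{j\ge1}\frac{\xi_j\operatorname{Re}\zeta^j}j,\qquad h_\zeta(t)=-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^j}{j}\cos j\pi t. \tag{9}$$

In particular $\int_0^1h_\zeta=0$. Integration by parts for $V_n$, and term-by-term integration for $G$, give

$$V_n(\zeta)=-\int_0^1h_\zeta'(t)\,n(F_n(t)-t)\,dt,\qquad G(\zeta)=-\int_0^1h_\zeta'(t)\,\sqrt n\,W^\circ(t)\,dt .$$

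The integral $\int_0^1|h'_\zeta|$ is at most the total variation of $\theta\mapsto\log|1-\zeta e^{i\theta}|$ over a period, which equals $2\log[(1+|\zeta|)/(1-|\zeta|)]$. Therefore, with probability at least $1-C/n$,

$$|V_n(\zeta)-G(\zeta)|\le C\log^2n\qquad\text{for all }|\zeta|\le\sigma. \tag{10}$$

*Step 2: oscillation of $G$ near the circle.* By the reflection principle and a union bound, (7) holds with probability at least $1-C/n$. It implies $|W(u)-W(v)|\le C\sqrt{(\log n)/n}\,(1+n|u-v|)$ for all $u,v$. For $\sigma\le r<1$, the Poisson kernel of radius $r$ has first absolute moment at most $C(\log n)/n$. Hence

$$|G(re^{i\theta})-G(e^{i\theta})|\le C\log^{3/2}n\qquad\text{for all }\theta\text{ and }\sigma\le r\le 1 .$$

Partition $[0,1]$ into intervals $I_1,\dots,I_n$ of length $1/n$, and put $D_j=\{re^{i\pi u}:\sigma<r\le1,\ u\in I_j\}$. Then $G$ oscillates by at most $C\log^{3/2}n$ on the closure of each $D_j$.

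*Step 3: comparison of $V_n$ along radii.* Put $\zeta^*=\sigma\zeta/|\zeta|$ if $|\zeta|>\sigma$ and $\zeta^*=\zeta$ otherwise, and let $\Delta(\zeta)=V_n(\zeta^*)-V_n(\zeta)$. We use the identity $|1-re^{i\psi}|^2=(1-r)^2+r|1-e^{i\psi}|^2$ and the bound $|1-e^{i\psi}|\ge2|\psi|/\pi$ for $|\psi|\le\pi$. For $\sigma\le r\le1$ they give

$$\sigma\le\frac{|1-\sigma e^{i\psi}|^2}{|1-re^{i\psi}|^2}\le1+\frac5{(n\psi)^2}. \tag{11}$$

The left inequality shows that $\Delta(\zeta)\ge n\log\sigma\ge-2$ for all $\zeta$.

For a bound in the other direction, note that $\exp\{[h_{\zeta^*}(U_k)-h_\zeta(U_k)]/4\}$ is a product of two factors, belonging to the angles $\arg\zeta\pm\pi U_k$. Bound this product by the mean of the squares of the factors. The right inequality in (11) then gives

$$\mathrm E\exp\frac{h_{\zeta^*}(U_k)-h_\zeta(U_k)}4\le\frac1{2\pi}\int_{-\pi}^\pi\Big(1+\frac5{(n\psi)^2}\Big)^{1/4}d\psi\le1+\frac Cn,$$

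because $(1+5/x^2)^{1/4}-1$ is integrable on $\mathbb R$. By independence, $\mathrm Ee^{\Delta(\zeta)/4}\le C$ for each $\zeta$. The inequalities of Jensen and Markov now give, for any non-random probability measure $\eta$ on $\mathbb R$,

$$\mathrm P\Big\{\int\Delta(\zeta(\lambda))\,\eta(d\lambda)>8\log n\Big\}\le C/n^2 .$$

Apply this to the unit mass at $0$, and to the normalized restriction $\eta_j$ of $\nu_0$ to $\{\lambda:\zeta(\lambda)\in D_j\}$ whenever that set has positive mass. With probability at least $1-C/n$, all these integrals, at most $n+1$ in number, are bounded by $8\log n$.

*Step 4: conclusion.* Suppose that the events of Steps 1–3 all occur. Then $|V_n(q)-G(q)|\le C\log^2n$, and $V_n\le G+C\log^2n$ on the closed upper half-disc. By (8),

$$\log|P_n(\lambda)|\le L_n(\lambda)+C\log^2n\qquad\text{for all }\lambda. \tag{12}$$

Where $|\zeta(\lambda)|\le\sigma$, (10) also gives $\log|P_n|\ge L_n-C\log^2n$. On the set where $\zeta(\lambda)\in D_j$, the function $L_n$ oscillates by at most $C\log^{3/2}n$. Jensen's inequality and Step 3 therefore give

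$$\log\int P_n^2\,d\eta_j\ge2\int\log|P_n|\,d\eta_j\ge2\int L_n\,d\eta_j-C\log^2n\ge\log\int e^{2L_n}d\eta_j-C\log^2n .$$

Summing over all the pieces, we obtain $\int P_n^2\,d\nu_0\ge e^{-C\log^2n}Z_n$. Together with (2) and (12), this proves (5) and (6). □

## 3 Localization of the sequence $\{\nu_n\}$

In Sects. 3 and 4 we take $[m',M']=[m,M]$. Then $q^2=R_\infty$ and $\zeta(\lambda(u))=e^{i\pi u}$. In the variable $u$, the measure $\tilde\nu_n$ is proportional to $e^{2\pi\sqrt n\,W(u)}\bar\nu_0(du)$, and

$$Z_n=R_\infty^n\int e^{2\pi\sqrt n\,[W(u)-\widehat W(q)]}\,\bar\nu_0(du). \tag{13}$$

### 3.1 Main result

**Theorem 2** *Let the $\beta_k$ be independent with the arcsine density on $[m,M]$, and let $\nu_0$ be any probability measure on $[m,M]$. Let $n\ge3$, $0<w\le1$ and $T\ge1$. With probability at least*

$$1-C\,(T+\log^2n)\sqrt{\frac{\log n}{nw}}$$

*there is an interval $J\subset[0,1]$ of length at most $w$ such that $\bar\nu_n(J)\ge1-e^{-T}$. In particular, for $0<\delta<1$, with probability at least $1-\delta$,*

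$$\|Az_n-\mu_1^{(n)}z_n\|\le C\,(M-m)\,\frac{\log^5n}{\delta^2\,n}. \tag{14}$$

To obtain uniformity in $\nu_0$, we treat the logarithm of its local mass as a drift added to $W$. The next lemma shows that no drift makes two distant near-maxima likely. Its proof uses the standard device of conditioning on all Gaussian coordinates but one.

**Lemma 1** *Let $S\subset[0,1]$ be finite and non-empty, let $\psi:S\to\mathbb R$ be non-random, and let $u^*$ be the almost surely unique maximizer of $Y=W+\psi$ on $S$. For every integer $N\ge2$ and every $y>0$,*

$$\mathrm P\big\{\exists\,u\in S:\ |u-u^*|\ge2/N,\ Y(u)\ge Y(u^*)-y\big\}\le2y\sqrt N\,\big(2+\sqrt{2\log N}\big).$$

*Proof* By time reversal it is enough to treat $u\ge u^*+2/N$ and to prove half of the bound. Put $J_1=[0,1/N]$ and $J_i=((i-1)/N,i/N]$ for $i>1$. Let $E_i$ be the event that $u^*\in J_i$ and that $Y(u)\ge Y(u^*)-y$ for some $u\in S$ with $u\ge(i+1)/N$. We must bound $\sum_{i<N}\mathrm P(E_i)$.

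Fix $i<N$ and write

$$W(u)=W_i(u)+\frac{\xi}{\sqrt N}\min\{1,(Nu-i)_+\},\qquad \xi=\sqrt N\Big[W\Big(\frac{i+1}N\Big)-W\Big(\frac iN\Big)\Big].$$

The variable $\xi$ is standard normal and independent of the process $W_i$. Condition on $W_i$. Increasing $\xi$ leaves $Y$ unchanged on $[0,i/N]$ and increases it on $(i/N,1]$. Hence, up to a null set, $u^*\in J_i$ if and only if $\xi<\xi^0$, for some $\xi^0\in[-\infty,\infty]$ determined by $W_i$.

If $E_i$ occurs, raising $\xi$ by more than $y\sqrt N$ lifts $Y(u)$ above all values of $Y$ on $J_i$. So $E_i$ implies that $\xi^0$ is finite and that $\xi^0-y\sqrt N\le\xi\le\xi^0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $a=\sqrt{2\log N}>1$. For $x\le-a$ we have $\phi(x)\le1/N$. For $x\ge-a$ we have $\phi(x)/\Phi(x)\le\phi(a)/\Phi(-a)\le a+1/a\le a+1$. Thus

$$\mathrm P(E_i\mid W_i)\le y\sqrt N\,\big[(1+a)\Phi(\xi^0)+1/N\big].$$

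Since $\mathrm E\,\Phi(\xi^0)=\mathrm P\{u^*\in J_i\}$, summing over $i$ gives at most $y\sqrt N(2+a)$. □

*Proof of Theorem 2* We may assume $nw\ge6$, since otherwise the claim is empty for large $C$. Then $N=\lceil5/w\rceil$ satisfies $N\le6/w\le n$.

Let $u_j$ be the left end of the interval $I_j$ from the proof of Theorem 1. Put

$$S=\{u_j:\bar\nu_0(I_j)>0\},\qquad Y(u_j)=W(u_j)+\frac{\log\bar\nu_0(I_j)}{2\pi\sqrt n},$$

and let $u^*$ maximize $Y$ on $S$. By (6) and (7), with probability at least $1-C/n$,

$$\bar\nu_n(I_j)\le\exp\big\{C\log^2n-2\pi\sqrt n\,[Y(u^*)-Y(u_j)]\big\}\qquad\text{for all }u_j\in S .$$

Take $y=C'(T+\log^2n)/\sqrt n$ with $C'$ a large absolute constant. Outside the event of Lemma 1, the intervals $I_j$ with $|u_j-u^*|\ge2/N$ have total mass at most $n\exp\{C\log^2n-2\pi\sqrt n\,y\}\le e^{-T}$. The remaining $I_j$ lie in an interval of length at most $4/N+1/n\le w$. The probability of failure is at most $C/n+Cy\sqrt{N\log N}$, which proves the first claim.

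For (14), take $T=2\log n$ and $w=C\delta^{-2}n^{-1}\log^5n$; if $w>1$ there is nothing to prove. The square of the left side of (14) is the variance of $\nu_n$. The interval $\lambda(J)$ has length at most $\pi w(M-m)/2$. Taking the second moment about its midpoint, we find that the variance is at most $(M-m)^2(w^2+n^{-2})$. □

*Remark 1* The order $1/n$ for $w$ cannot be improved by any choice of control variables. Let $\bar\nu_0$ be uniform. Then $P_n(\lambda(u))$ is a combination of the orthonormal functions $1,\sqrt2\cos\pi u,\dots,\sqrt2\cos n\pi u$. By the Cauchy–Schwarz inequality, $\bar\nu_n$ has density at most $2n+1$, so $\bar\nu_n(J)\ge1/2$ requires $|J|\ge1/(4n+2)$. We do not know whether the logarithms in Theorem 2 can be removed.

*Remark 2* For a fixed matrix, take $w$ smaller than the least spacing of the points $u(\lambda_i)$, and $T=2n^\alpha$ with $0<\alpha<1/2$. With probability tending to one, $z_n$ is then within distance $e^{-n^\alpha}$ of a single eigenspace.

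*Remark 3* Theorem 2 remains true if any number of further iterations are inserted, provided that their control variables are independent of $\beta_0,\dots,\beta_{n-1}$ and do not annihilate the gradient. Indeed, iterations commute, so the inserted ones only change $\nu_0$.

*Remark 4* Suppose that the control variables come in symmetric pairs as in [12], with the $\beta_{2j}$ independent and arcsine on $[m,M]$ and $\beta_{2j+1}=m+M-\beta_{2j}$. One pair multiplies $P_n$ by $1-\lambda(m+M-\lambda)/(\beta_{2j}\beta_{2j+1})$, and $\beta_{2j}\beta_{2j+1}$ has the arcsine density on $[mM,(m+M)^2/4]$. So Theorem 2, and Theorem 3 below, apply to the image of $\nu_{2n}$ under $\lambda\mapsto\lambda(m+M-\lambda)$. The measure $\nu_{2n}$ therefore concentrates near a random pair $\{\lambda,\,m+M-\lambda\}$.

### 3.2 Limiting distribution

**Theorem 3** *Let the $\beta_k$ be independent with the arcsine density on $[m,M]$. Fix any probability measure $\nu_0$ on $[m,M]$, and let $K$ be the support of $\bar\nu_0$. Almost surely $W$ has a unique maximizer $u^*$ on $K$, and*

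$$\Big(\nu_n,\ \sqrt n\,\log\frac{R_n}{R_\infty}\Big)\longrightarrow\Big(\delta_{\lambda(u^*)},\ 2\pi\big[W(u^*)-\widehat W(q)\big]\Big) \tag{15}$$

*in distribution, where measures carry the weak topology. In particular $\mu_1^{(n)}\to\lambda(u^*)$ in distribution. Moreover, with probability one, $\delta_\lambda$ is a weak limit point of $\{\nu_n\}$ for every $\lambda$ in the support of $\nu_0$.*

*Proof* Take rationals $r<r'$ such that $K$ meets both $[0,r]$ and $[r',1]$. The difference between the maxima of $W$ on $K\cap[r',1]$ and on $K\cap[0,r]$ is the sum of $W(r')-W(r)$ and a variable independent of it. It is therefore almost surely non-zero, which proves uniqueness.

Consider a continuous path $W$ with a unique maximizer on $K$. Every neighbourhood of $u^*$ has positive $\bar\nu_0$-mass, so

$$\frac1{2\pi\sqrt n}\log\int e^{2\pi\sqrt n\,W}d\bar\nu_0\to W(u^*).$$

For each $\delta>0$, the supremum of $W$ on $K\cap\{|u-u^*|\ge\delta\}$ is smaller than $W(u^*)$. It follows that

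$$\limsup_{n\to\infty}n^{-1/2}\log\tilde\nu_n\{\lambda:|u(\lambda)-u^*|\ge\delta\}<0 .$$

The Brownian motion of Theorem 1 depends on $n$, but its law does not. Since $\log^2n=o(\sqrt n)$, relations (5), (6) and (13) now give (15).

Let $O$ be an open interval meeting the support of $\nu_0$. With positive probability, $W$ is uniformly close to a tent function peaked at a point of $K$ that corresponds to a point of $O$. Hence $\mathrm P\{\lambda(u^*)\in O\}>0$. By (15), for each $\delta>0$ the event that $\nu_n(O)>1-\delta$ for infinitely many $n$ has positive probability. This event is invariant under finite permutations of the $\beta_k$, because $P_n$ is symmetric in its roots. By the Hewitt–Savage zero-one law [4, Sect. IV.6] it has probability one. Taking rational $\delta$ and intervals $O$ with rational ends completes the proof. □

*Example 1* (Full support) If $K=[0,1]$, then $u^*$ has distribution function $\mathcal A$ by Lévy's arcsine law for the time of the maximum [10, Chap. 5]. Combining this with (3), we obtain

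$$\lim_{n\to\infty}\mathrm P\Big\{\frac{\mu_1^{(n)}-m}{M-m}\le t\Big\}=\mathcal A(\mathcal A(t)),\qquad0\le t\le1 .$$

The inner $\mathcal A$ comes from the step-sizes and the outer one from Brownian motion. The limit depends neither on $\rho$ nor on the density of the spectrum, and it has no atom at $m$ or $M$.

*Example 2* (Finite spectra) Let $\nu_0$ be supported on exactly three points. The middle one is selected when one increment of $W$ is positive and the next is negative. Its limiting probability is thus $1/4$, wherever the points lie.

Now let the support consist of the points $\lambda(i/p)$, $i=0,\dots,p$, which form the spectrum of a shifted and scaled Laplacian on a cycle with $2p$ vertices. Then $W$ restricted to $K$ is a random walk with symmetric continuous increments. By Sparre Andersen's theorem [4, Sect. XII.8], the $i$-th eigenspace is selected with limiting probability $4^{-p}\binom{2i}i\binom{2p-2i}{p-i}$.

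*Remark 5* In [12], $m$ and $M$ are estimated by the running minimum and maximum of $\mu_1^{(n)}$. In the setting of Theorem 3 these estimates converge almost surely to the ends of the support of $\nu_0$, although there is no attraction to those ends. In fact every point of the support is a limit point of $\{\mu_1^{(n)}\}$.

## 4 Second-order behaviour of the rate

For lower bounds we assume that, for some $a>0$,

$$\bar\nu_0(I)\ge(|I|/2)^a\qquad\text{for all intervals }I\subset[0,1]. \tag{16}$$

This holds, for example, when $\nu_0$ has a density bounded away from zero on $[m,M]$.

**Theorem 4** *Let the $\beta_k$ be independent with the arcsine density on $[m,M]$.*

(i) *For every $\nu_0$ and $n\ge3$,*

$$\mathrm E\log\frac{\|g_n\|}{\|g_0\|}\le\frac n2\log R_\infty+\sqrt{2\pi n}+C\log^2n .$$

*Under (16), the reverse inequality holds with $C$ replaced by $-C(1+a)$.*

(ii) *Consider a sequence of problems satisfying (16) with the same $a$, and let $\rho\to\infty$ and $n/\rho\to t\in(0,\infty)$. Then*

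$$\frac1{\sqrt\rho}\log\frac{\|g_n\|}{\|g_0\|}\longrightarrow\pi\sqrt t\,|\mathcal N|-2t$$

*in distribution. In particular $\mathrm P\{\|g_n\|\le\|g_0\|\}\to\mathrm P\{|\mathcal N|\le2\sqrt t/\pi\}$.*

*Proof* Put

$$X=\log\frac{\|g_n\|}{\|g_0\|}-n\log q,\qquad H=\pi\sqrt n\,\Big[\max_{[0,1]}W-\widehat W(q)\Big],$$

and let $\Omega$ be the event on which (5)–(7) hold. On $\Omega$, (13) gives $X\le H+C\log^2n$. Under (16), restrict the integral in (13) to the interval $I_j$ containing the maximizer of $W$. Its mass is at least $(2n)^{-a}$, so (7) gives $X\ge H-C(1+a)\log^2n$ on $\Omega$.

The maximum of $W$ is distributed as $|\mathcal N|$, and $\mathrm E\widehat W(q)=0$. Hence $\mathrm EH=\sqrt{2\pi n}$.

It remains to control the complement of $\Omega$. By (8), $X+V_n(q)=\frac12\log\int e^{2V_n(\zeta(\lambda))}\nu_0(d\lambda)$, and this lies between $\int V_n(\zeta(\lambda))\,\nu_0(d\lambda)$ and $n\log4$. The series for $h_\zeta$ in (9) is valid in $L^2$ for all $|\zeta|\le1$, so $\mathrm EV_n(\zeta)^2\le\pi^2n/3$. Thus $|X|+|H|$ is at most $n\log4$ plus a variable with second moment at most $Cn$. Since $\mathrm P(\Omega^c)\le C/n$, the Cauchy–Schwarz inequality gives $\mathrm E[(|X|+|H|)\mathbf 1_{\Omega^c}]\le C$. This proves (i).

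In (ii) we have $q\to1$ and $\log q\sim-2/\sqrt\rho$. Therefore $n\log q/\sqrt\rho\to-2t$, $\widehat W(q)\to W(0)=0$ and $\log^2n/\sqrt\rho\to0$. The claim follows from the two bounds on $X-H$. □

*Remark 6* Under (16), the correction $\sqrt{2\pi n}$ is the same for all condition numbers, while the leading term is about $-2n/\sqrt\rho$. The two balance when $n$ is of order $\rho$. The limiting probability in (ii) reaches $1/2$ only at $t\simeq1.12$. By that time steepest descent is guaranteed, by the Kantorovich bound, to have multiplied $f-\min f$ by at most about $e^{-4t}$. So for such problems the rate $R_\infty$ describes the independent arcsine algorithm only when $n$ is large compared with $\rho$.

## 5 Control variables on a subinterval: onset of the attraction to $m$ and $M$

For fixed $\varepsilon>0$ the ends of the spectrum attract all the mass [12]. For $\varepsilon=0$ and full support, they attract none of it in the limit, by Example 1. The change takes place when $\varepsilon$ is of order $1/n$.

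**Theorem 5** *Fix $\nu_0$ satisfying (16). For each $n$, let $\beta_0,\dots,\beta_{n-1}$ be independent with the arcsine density on $[m+\varepsilon_n,M-\varepsilon_n]$, where $\varepsilon_n=\tau_n(M-m)$, $0\le\tau_n<1/2$ and $n\tau_n\to s\in[0,\infty)$. Then $\nu_n\to\delta_{\lambda(u_s)}$ in distribution, where $u_s$ is the almost surely unique maximizer on $[0,1]$ of*

$$W_s(u)=W(u)+\frac{2\sqrt s}\pi\,\mathbf 1_{\{0,1\}}(u).$$

*Furthermore,*

$$\mathrm P\big\{\lambda(u_s)\in\{m,M\}\big\}=\mathrm P\big\{|\mathcal N|\le4\sqrt s/\pi\big\}. \tag{17}$$

*Proof* Given $W(1)=v$, the maximum of $W$ exceeds $x\ge\max(0,v)$ with probability $e^{-2x(x-v)}$. Hence, for $\alpha\ge0$,

$$\mathrm P\big\{\max W>\max(W(0),W(1))+\alpha\big\}=\mathrm E\,e^{-2\alpha(\alpha+|\mathcal N|)}=\mathrm P\{|\mathcal N|>2\alpha\}.$$

This function of $\alpha$ is continuous. Also, almost surely, $W$ has a unique maximizer and $W(0)\ne W(1)$. So $u_s$ is unique, and taking $\alpha=2\sqrt s/\pi$ gives (17).

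Apply Theorem 1 with $[m',M']=[m+\varepsilon_n,M-\varepsilon_n]$. By (4), $\tilde\nu_n$ is proportional to $e^{2\pi\sqrt n\,\ell_n}\nu_0$, where

$$\ell_n(\lambda)=\widehat W(\zeta(\lambda))+\frac{\sqrt n}\pi\log\frac1{|\zeta(\lambda)|}.$$

Fix a path $W$ for which $u_s$ is unique. Since $\tau_n\to0$, the first term tends to $W(u(\lambda))$ uniformly on $[m,M]$. The second term vanishes on $[m',M']$. At $\lambda=m+\theta\varepsilon_n$ and at $\lambda=M-\theta\varepsilon_n$, with $0\le\theta\le1$, we have

$$\cosh\log|\zeta(\lambda)|=1+\frac{2(1-\theta)\tau_n}{1-2\tau_n}.$$

At these points the second term therefore tends to $(2/\pi)\sqrt{(1-\theta)s}$, uniformly in $\theta$. Consequently, for every closed $F\subset[0,1]$,

$$\limsup_{n\to\infty}\frac1{2\pi\sqrt n}\log\int_{\lambda(F)}e^{2\pi\sqrt n\,\ell_n}d\nu_0\le\max_FW_s .$$

For a lower bound on the integral over $[m,M]$, note that by (16) every fixed interval has positive mass. If $s>0$ and $\theta>0$ is fixed, (16) also shows that $[m,m+\theta\varepsilon_n]$ and $[M-\theta\varepsilon_n,M]$ have mass at least a fixed negative power of $n$ for large $n$. Restricting the integral to these intervals and then letting $\theta\to0$, we obtain

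$$\liminf_{n\to\infty}\frac1{2\pi\sqrt n}\log\int e^{2\pi\sqrt n\,\ell_n}d\nu_0\ge W_s(u_s).$$

The function $W_s$ is upper semicontinuous and has a unique maximizer. Its maximum on $F=\{|u-u_s|\ge\delta\}$ is thus smaller than $W_s(u_s)$, and so $\limsup n^{-1/2}\log\tilde\nu_n(\lambda(F))<0$. The result follows from (6), as in the proof of Theorem 3. □

*Remark 7* The probability (17) increases continuously from $0$ to $1$, and equals $0.95$ at $s\simeq2.37$. For the margin $\tau=10^{-6}$ suggested in [12] for the golden-ratio algorithm, this value of $s$ corresponds to about $2.4\times10^6$ iterations. With independent control variables and $n\tau$ small, the limit law gives the ends of the spectrum little weight, and the gradient typically localizes at an interior point.
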